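# Fréchet Regression along a Geodesic Has No Spurious Local Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Fréchet regression obtains each fitted value by minimizing a signed combination of squared distances. On a curved manifold this objective is nonconvex. Existing algorithms are guaranteed only to reach stationary points, and existing uniqueness theorems confine the data to a ball that shrinks as the negative weights grow. We show that no such restriction is needed under the geodesic regression model with isotropic noise. On hyperbolic space, the population objective has exactly one stationary point, for every noise level and every query. The same holds for positive definite matrices with the affine-invariant metric when the noise is below an explicit constant, independent of the dimension, the signal and the query; some bound on the noise is necessary there. On the sphere, for von Mises–Fisher noise of any concentration, every stationary point except the global minimizer is a strict saddle, provided the signal and the prediction span less than half a great circle. These properties pass to large samples. In the two noncompact geometries, the proximal DC algorithm FRIDA therefore converges linearly to the global fit from any initialization.

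## 1 Introduction

The global Fréchet regression of Petersen and Müller [13] carries least squares over to responses in a metric space $(\Omega,d)$. From observations $(x_i,y_i)_{i=1}^m$, it predicts at $x\in\mathbb R^q$ by minimizing

$$
F_m(y,x)=\frac12\sum_{i=1}^m w_i(x)\,d^2(y,y_i),\qquad \sum_{i=1}^m w_i(x)=1. \tag{1}
$$

Its statistical theory assumes that this function and its population version have unique minimizers [13, 16]. On curved spaces this assumption is hard to verify, because some weights are negative. Their total mass $w_-(x)$ grows linearly under extrapolation. With $q$ Gaussian predictors, it is of order $\sqrt q$ already at a typical design point.

Sander [15] and Dyer, Vegter and Wintraecken [3] proved local uniqueness for signed barycenters. When $|\sec|\le1$, the criterion in [3, Corollary 9] requires the data to lie in a ball of radius $O((1+w_-)^{-2})$. Nguyen and Uribe [12] use a criterion of this type on the Bures–Wasserstein manifold, and Jacobs and Zhou [7] prove uniqueness for Wasserstein problems with one positive weight. The closest model-based result is that of Fan and Müller [5, Theorem 1]: for *noiseless* data on a Wasserstein geodesic, the *global* minimizer recovers the geodesic.

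On the algorithmic side, Zhou and Uribe [18] introduced FRIDA, a proximal difference-of-convex method. They proved convergence to a stationary point of (1) within a safe ball, at a rate that depends on an undetermined Kurdyka–Łojasiewicz exponent. Whether that point is the regression fit remains open in their analysis. In their experiment with geodesic data, however, all initializations reach the same point, even for a query outside the safe region.

We show that such behavior is a general feature of the geodesic model of Fletcher [6]. The earlier criteria measure the size of the negative weights. We use their order instead: along the regression geodesic, the weights change sign at most once.

There are three contributions. First, we determine the stationary points of the population objective on the whole manifold, for hyperbolic space, positive definite matrices and the sphere. We need no bound on $w_-$ and no ball containing the responses. In the first two cases we also bound the bias by the noise variance, uniformly over all queries.

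Second, we prove the matrix inequality that drives the positive definite case. The Toda flow moves a matrix closer to every point on one half of a geodesic and farther from every point on the other half. It therefore decreases the positive and the negative terms of the objective simultaneously.

Third, we transfer these conclusions to samples, including spherical samples whose cut loci become dense. We deduce global optimality and a linear rate for FRIDA.

Sections 2 and 3 fix the notation and the model, and Section 4 states the results. Section 5 treats the population objective and Section 6 the sample objective. Section 7 gives counterexamples outside the hypotheses.

## 2 Background and notation

Let $n\ge2$. The space $\Omega$ is the unit sphere $\mathbb S^n$, the hyperbolic space $\mathbb H^n$ of curvature $-1$, or the cone $\mathbb P_n$ of real positive definite matrices. On $\mathbb P_n$, the Riemannian and Thompson distances are

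$$
d(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F,\qquad d_\infty(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|,
$$

where $\|\cdot\|$ is the operator norm. For $u\in\mathbb R^n$, write $e^u=\operatorname{diag}(e^{u_i})$.

Let $G$ be the isometry group of $\mathbb S^n$ or $\mathbb H^n$, or the group $GL_n$ acting on $\mathbb P_n$ by congruence. Fix a base point $o$, with $o=I$ in $\mathbb P_n$. A random point is *isotropic* if its law is invariant under the stabilizer of $o$ in $G$.

A point is *stationary* for a locally Lipschitz function if its Clarke subdifferential contains zero. Suppose the function is $C^2$ near such a point. The point is a *nondegenerate minimizer* if the Hessian is positive definite, and a *strict saddle* if the Hessian has a negative eigenvalue.

**Lemma 2.1.** *Let $\lambda$ be a signed measure of mass one on $\mathbb H^n$ or $\mathbb P_n$, with $\int d^2(o,z)\,d|\lambda|<\infty$. Then $F=\frac12\int d^2(\cdot,z)\,d\lambda$ is $C^2$ and has compact sublevel sets. Its stationary points lie within distance $R=\int d(o,z)\,d|\lambda|$ of $o$. If $\lambda\ge0$, then $\operatorname{Hess}F\succeq\mathrm{Id}$.*

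*Proof.* By Hessian comparison, the eigenvalues of $\operatorname{Hess}\frac12d^2(\cdot,z)$ lie in $[1,1+d(\cdot,z)]$. This gives the regularity and the last claim. In nonpositive curvature $\log_y$ is $1$-Lipschitz, so $\|\operatorname{grad}F(y)+\log_yo\|\le R$. Hence the radial derivative of $F$ is at least $d(o,y)-R$. ∎

**Proposition 2.2** (Bobkov and Chistyakov [1]). *Let $M(\xi)$ denote the essential supremum of the density of $\xi$. Independent random vectors in $\mathbb R^n$ satisfy $M(\sum_j\xi_j)^{-2/n}\ge e^{-1}\sum_jM(\xi_j)^{-2/n}$.*

## 3 Problem Formulation

Let $X\in\mathbb R^q$ have mean $\mu$ and covariance $\Sigma\succ0$. The population objective is

$$
F(y,x)=\tfrac12\,\mathbb E\big[s(X,x)\,d^2(y,Y)\big],\qquad s(z,x)=1+(z-\mu)^\top\Sigma^{-1}(x-\mu).
$$

In (1), the pairs $(x_i,y_i)$ are independent copies of $(X,Y)$. The weight $w_i(x)$ is $s(x_i,x)/m$, with $\mu$ and $\Sigma$ replaced by their empirical versions. We denote the two minimizers by $m_\oplus(x)$ and $\hat m_\oplus(x)$, and often omit $x$.

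**Assumption 1** (geodesic model). Let $\gamma$ be a unit-speed geodesic, and let $g_t\in G$ satisfy $g_to=\gamma(t)$. We assume $Y=g_TZ$, where $T$ is a real random variable and $Z$ is isotropic and independent of $(X,T)$. Moreover, $\mathbb E[(1+|X|)T^2]$ and $\mathbb E\,d^2(o,Z)$ are finite.

**Assumption 2** (monotone design). $\mathbb E[X\mid T]=\mu+a(T)\beta_0$ for a vector $\beta_0$ and a monotone function $a$.

For a scalar predictor with any distribution, Assumption 2 holds whenever $T$ is a monotone function of $X$. It also holds when $T$ is a monotone function of $\beta^\top X$ and $\mathbb E[X\mid\beta^\top X]$ is affine. The latter is the linearity condition of Li and Duan [10], which elliptical designs satisfy.

Define $\Phi(y)=\frac12\mathbb E\,d^2(y,Z)$ and the signed measure $\nu(B)=\mathbb E[s(X,x)\mathbf 1_{T\in B}]$. Then

$$
F(y)=\int\Phi(g_t^{-1}y)\,\nu(dt). \tag{2}
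$$

The measure $\nu$ has mass one. Its mean $\tau=\tau(x)$ is the least-squares prediction of $T$ at $x$.

**Definition 3.1.** Let $\nu$ be a signed measure on $\mathbb R$ with mass one and $\int t^2d|\nu|<\infty$. It is *single-crossing* if $\nu\ge0$, or if, after translating and possibly reversing the parameter,

$$
t\,\nu(dt)\ \text{ is a nonzero nonnegative measure.} \tag{3}
$$

Under Assumption 2, the density of $\nu$ with respect to the law of $T$ is $1+a(t)\beta_0^\top\Sigma^{-1}(x-\mu)$, which is monotone. Thus $\nu$ is single-crossing for every $x$. Our population proofs use nothing else about the weights. They therefore also cover local-linear weights when $T$ is monotone in a scalar predictor.

Say that a function *has the sign of $t$* if it is nonpositive for $t\le0$ and nonnegative for $t\ge0$. Under (3), such a function has nonnegative $\nu$-integral. The integral is positive if the function vanishes only at $0$. This is the simplest case of the variation-diminishing principle [8]. It has the following consequence, in which the total variation of $\nu$ does not appear.

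**Lemma 3.2.** *Let $\nu$ be single-crossing with mean $\tau$, and let $g\in C^1(\mathbb R)$ be bounded. Then*

$$
\int g\,d\nu\ \ge\ \inf_t\,\big[g(t)+(\tau-t)g'(t)\big].
$$

*For vector-valued $g$ and any norm, $\|\int g\,d\nu\|\le\sup_t\|g(t)+(\tau-t)g'(t)\|$.*

*Proof.* We may assume the infimum is finite and, after subtracting a constant, zero. Then $r(t)=g(t)/(t-\tau)$ is nonincreasing on each side of $\tau$ and vanishes at $\pm\infty$. Hence $g\ge0$, which settles the case $\nu\ge0$.

Under (3), we have $\tau>0$ and $r(0)\le0$. The function $g(t)-r(0)(t-\tau)$ then has the sign of $t$, and it has the same integral as $g$. The vector statement follows by applying linear functionals. ∎

## 4 Uniqueness of Solutions and Main Results

### 4.1 The population objective

On $\mathbb P_n$, we rescale $Z$ and $\gamma$ by constants so that $\mathbb E\log\det Z=0$. Isotropy then gives $\mathbb E\log Z=0$. We measure the noise by

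$$
\epsilon(Z)=\max\{\|Z\|,\|Z^{-1}\|\}-1,\qquad \varepsilon=\big(\mathbb E\,\epsilon(Z)^3\big)^{1/3}.
$$

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold, and let $x\in\mathbb R^q$.*

**(a)** *On $\mathbb H^n$, the function $F(\cdot,x)$ has exactly one stationary point. It is a nondegenerate global minimizer, it lies on $\gamma$, and*

$$
d\big(m_\oplus(x),\gamma(\tau(x))\big)\le\tfrac12\,\mathbb E\,d^2(o,Z).
$$

**(b)** *On $\mathbb P_n$, suppose $\varepsilon\le2/3$. Then $F(\cdot,x)$ has exactly one stationary point. It is a nondegenerate global minimizer, and*

$$
d_\infty\big(m_\oplus(x),\gamma(\tau(x))\big)\le\varepsilon^2 .
$$

**(c)** *On $\mathbb S^n$, suppose $Z$ has density $p(\langle z,o\rangle)$, where $p$ is continuous, convex, nondecreasing and nonconstant on $[-1,1]$. Suppose a closed interval $J$ of length less than $\pi$ contains $\tau(x)$ and the support of $T$. Then $F(\cdot,x)$ has exactly one local minimizer. It is nondegenerate and lies on $\gamma$. Every other stationary point is a strict saddle.*

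Part (b) covers every centered isotropic noise with spectrum in $[3/5,5/3]$. By standard singular-value bounds, it also covers sample covariance matrices of $Cn$ or more Gaussian vectors, for an absolute constant $C$. Part (c) covers the von Mises–Fisher densities $p(c)\propto e^{\kappa c}$ for all $\kappa>0$, so the responses may fill the sphere.

### 4.2 The sample objective and FRIDA

**Theorem 4.2.** *In cases (a) and (b), let $\mathcal X\subset\mathbb R^q$ be compact. Almost surely, for all large $m$ and all $x\in\mathcal X$, the function $F_m(\cdot,x)$ has exactly one stationary point. It is a nondegenerate global minimizer.*

*In case (c), fix $x$ and suppose $X$ is bounded. With probability tending to one, $F_m(\cdot,x)$ is smooth near each of its stationary points. One of them is a nondegenerate global minimizer, and all others are strict saddles.*

**Corollary 4.3.** *Suppose $F_m$ satisfies the conclusion of Theorem 4.2. Let $(y^k)$ be a sequence with nonincreasing objective values, and put $d_k=d(y^k,y^{k+1})$. Assume that, for some $c_1,c_2>0$ and all large $k$,*

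$$
F_m(y^k)-F_m(y^{k+1})\ge c_1d_k^2,\qquad \operatorname{dist}\big(0,\partial F_m(y^{k+1})\big)\le c_2d_k. \tag{4}
$$

*On the sphere, assume also that $F_m(y^0)$ is below every saddle value. Then $y^k$ converges linearly to $\hat m_\oplus(x)$.*

Exact and inexact FRIDA satisfy (4) under the hypotheses of [18]; see the proof of Theorem 4.4 and Lemma 6.2 there. On $\mathbb H^n$ and $\mathbb P_n$, the curvature is nonpositive, the injectivity radius is infinite and $F_m$ is coercive. Those hypotheses therefore hold for any sample and any starting point, once the radius $\rho_{\rm ex}$ of the safe ball is taken large enough.

For noiseless data, the conclusion holds at every sample size and on a larger class of spaces.

**Corollary 4.4.** *Let $\gamma$ be a geodesic in any symmetric space of noncompact type. If $\sum_iw_i\delta_{t_i}$ is single-crossing, then $\gamma(\sum_iw_it_i)$ is the only stationary point of $\sum_iw_id^2(\cdot,\gamma(t_i))$.*

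*Proof.* The objective splits over the irreducible factors. Each factor is, up to scale, a totally geodesic submanifold of some $\mathbb P_n$ [4, Section 2.6]. The ambient gradient is tangent to this submanifold, so stationary points remain stationary in $\mathbb P_n$. Apply Theorem 4.1(b) to (2) with $Z=I$. ∎

## 5 Landscape Analysis

Each proof has two steps. A rotation about the crossing point $\gamma(0)$ confines the stationary points to the geodesic, or to a flat containing it. A second sign argument then gives uniqueness on that set.

### 5.1 The noise profile in constant curvature

On $\mathbb S^n$ and $\mathbb H^n$, let $\phi(u)$ be the value of $\Phi$ at time $u$ on a unit-speed geodesic starting at $o$. The function $\phi$ is even, and on the sphere it is $2\pi$-periodic. Write $(\operatorname{sn},\operatorname{cs})$ for $(\sin,\cos)$ or $(\sinh,\cosh)$, respectively, and set

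$$
\omega=\phi'/\operatorname{sn},\qquad \ell=\phi''/\phi'.
$$

**Lemma 5.1.** *In cases (a) and (c), $\Phi$ is $C^2$, and $\omega$ extends to a positive continuous function.*

1. *On $\mathbb H^n$, $\phi''\ge1$ and $\phi''$ is nonincreasing on $[0,\infty)$. Hence $\ell$ is positive and strictly decreasing on $(0,\infty)$.*
2. *On $\mathbb S^n$, $\phi'$ is positive and strictly concave on $(0,\pi)$. On that interval, $\ell$ is strictly decreasing and $\ell\ge\cot$.*

*Proof.* On $\mathbb H^n$, regularity follows from Lemma 2.1. On $\mathbb S^n$, the function $d^2(\cdot,z)$ is Lipschitz and smooth away from $-z$, with Hessian $O(1/d(\cdot,-z))$. Since $n\ge2$, it belongs to $W^{2,1}$. Its convolution with a bounded density is therefore $C^2$.

Differentiating the identity $d/\operatorname{sn}d=\int_0^\infty(\operatorname{cs}d+\cosh v)^{-1}dv$ gives

$$
\frac{|d\operatorname{cs}d/\operatorname{sn}d-1|}{\operatorname{sn}^2d}=k(\operatorname{cs}d),\qquad k(c)=\int_0^\infty\frac{dv}{(c+\cosh v)^2}.
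$$

Let $h$ be the distance from $Z$ to the geodesic, and $d_u$ its distance to the point at time $u$. The Hessian formula for the squared distance and the law of sines yield

$$
\phi''(u)=1\pm\mathbb E\big[\operatorname{sn}^2h\ k(\operatorname{cs}d_u)\big], \tag{5}
$$

with the plus sign on $\mathbb H^n$ and the minus sign on $\mathbb S^n$.

*Part 1.* Condition on $d(o,Z)=\sigma$. Then $\sinh h=\sinh\sigma\sin\theta$, where the polar angle $\theta$ has density proportional to $\sin^{n-2}\theta$. The expectation in (5) is thus a constant multiple of

$$
\int_0^\pi k(\cosh u\cosh\sigma-\sinh u\sinh\sigma\cos\theta)\,\sin^n\theta\,d\theta .
$$

Up to normalization, this is the mean of $k(\cosh d(\cdot,z_0))$ over a sphere of radius $u$ in $\mathbb H^{n+2}$, centered at distance $\sigma$ from $z_0$. That function is superharmonic. Indeed, for $c=\cosh d(\cdot,z_0)$ and $a\ge1$,

$$
\Delta(c+a)^{-2}=\frac{6(c^2-1)-2(n+2)c(c+a)}{(c+a)^4}<0 .
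$$

Its spherical means are therefore nonincreasing in $u$.

*Part 2.* We use a reflection argument, as is customary for means of isotropic laws (see [11]). For $0\le u_1<u_2\le\pi$, let $R$ be the reflection exchanging the points at times $u_1$ and $u_2$. It preserves $h$. Let $\mathcal H$ be the open hemisphere nearer to the first point; it contains $o$. By (5),

$$
\phi''(u_1)-\phi''(u_2)=\int_{\mathcal H}\sin^2h\,\big[k(\cos d_{u_2})-k(\cos d_{u_1})\big]\big[p(\langle z,o\rangle)-p(\langle Rz,o\rangle)\big]\,dz .
$$

The first bracket is positive. The second is nonnegative, and it is positive near $o$. Thus $\phi'$ is strictly concave. Since $\phi'(0)=\phi'(\pi)=0$, it is positive and strictly log-concave on $(0,\pi)$, and $\phi''(0)>0>\phi''(\pi)$. This proves every claim except $\ell\ge\cot$.

For $U$ uniform on $\mathbb S^n$ and $c=\langle y,o\rangle$, put $I_n[f,g](c)=\mathbb E\,f(\langle U,y\rangle)g(\langle U,o\rangle)$. For polynomials $f$ and $g$,

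$$
I_n[f,g]'=\frac{I_{n+2}[f',g']}{n+1}. \tag{6}
$$

To check this, take monomials of degrees $i,j\ge1$. Then $I_n=\mathbb E[\xi_1^i\xi_2^j]/\mathbb E|\mathcal G_{n+1}|^{i+j}$, where $\xi_1,\xi_2$ are standard normals with correlation $c$ and $\mathcal G_N$ is standard Gaussian in $\mathbb R^N$. Now use Price's identity [14] and the radial moment identity:

$$
\partial_c\mathbb E[\xi_1^i\xi_2^j]=ij\,\mathbb E[\xi_1^{i-1}\xi_2^{j-1}],\qquad \mathbb E|\mathcal G_N|^{l}=N\,\mathbb E|\mathcal G_{N+2}|^{l-2}.
$$

Applying (6) twice shows that $I_n[f,g]$ is convex when $f$ and $g$ are convex polynomials. Bernstein approximation extends this to continuous convex functions. Taking $f=\frac12\arccos^2$ and $g=p$, we find that $\phi(\arccos c)$ is convex. Its derivative is $-\omega(\arccos c)$, so $\omega$ is nondecreasing on $(0,\pi)$. This is equivalent to $\ell\ge\cot$. ∎

### 5.2 Proof of Theorem 4.1(a) and (c)

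Suppose first that $\nu\ge0$. On $\mathbb H^n$, the function $F$ is strongly convex, and its minimizer lies on $\gamma$ by symmetry; only Step 3 is needed. On $\mathbb S^n$, enlarge $J$ slightly to the left and place the origin at its new endpoint. In Steps 1 and 2 we may therefore assume (3), with $0\in J$ on the sphere.

**Step 1: stationary points lie on $\gamma$.** Let $y$ have distance $h$ from $\gamma$ and foot point $\gamma(u)$. The distances $d_t=d(y,\gamma(t))$ satisfy $\operatorname{cs}d_t=\operatorname{cs}h\operatorname{cs}(u-t)$. Put

$$
A=\int\omega(d_t)\operatorname{cs}(u-t)\,d\nu,\qquad B=\int\omega(d_t)\operatorname{sn}(u-t)\,d\nu .
$$

Differentiating $F=\int\phi(d_t)\,d\nu$ gives $\partial_hF=A\operatorname{sn}h$ and $\partial_uF=B\operatorname{cs}h$. Consequently,

$$
\|\operatorname{grad}F\|^2=B^2+A^2\operatorname{sn}^2h,\qquad A\operatorname{sn}u-B\operatorname{cs}u=\int\omega(d_t)\operatorname{sn}t\,d\nu>0. \tag{7}
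$$

On the sphere, these formulas extend by continuity to $h=\pi/2$.

By (7), $(A,B)\ne(0,0)$. Hence the stationary points are exactly the points $\gamma(u)$ for which $u$ is critical for

$$
F_0(u)=\int\phi(u-t)\,d\nu .
$$

By symmetry about $\gamma$, the Hessian there is $\operatorname{diag}(F_0''(u),A,\dots,A)$, and (7) gives $A\operatorname{sn}u>0$. On the sphere, compactness also gives a constant $c>0$ such that

$$
\|\operatorname{grad}F\|\ge c\,h\quad\text{everywhere.} \tag{8}
$$

**Step 2: uniqueness along $\gamma$.** On $\mathbb H^n$ there is no critical $u\le0$, because then

$$
F_0'(u)=\phi'(u)+\int[\phi'(u-t)-\phi'(u)]\,d\nu<0 .
$$

On $\mathbb S^n$, the inequality $A\sin u>0$ excludes $u=0$ and $u=\pi$. It also makes every critical $u\in(-\pi,0)$ a strict saddle.

Still on the sphere, consider $\max J<u<\pi$ and put $\lambda=\phi'(u)/u>0$. The function $\phi'$ is concave on $[0,\pi]$ and nonpositive on $[\pi,2\pi]$. Hence $\phi'(u-t)-\lambda(u-t)$ has the sign of $t$ on $J$, and $F_0'(u)\ge\lambda(u-\tau)>0$. Every critical $u\in(0,\pi)$ therefore belongs to $J$.

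Now let $u>0$ be critical, with $u\in J$ on the sphere. Since $F_0'(u)=0$,

$$
F_0''(u)=\int Q\,d\nu,\qquad Q(t)=\phi''(u-t)-\ell(u)\phi'(u-t).
$$

We claim that $Q$ has the sign of $t$ and vanishes only at $0$. On the sphere we need only consider $t\in J$, so that $|u-t|<\pi$.

- If $t<u$, then $Q(t)=\phi'(u-t)[\ell(u-t)-\ell(u)]$, and $\ell$ is strictly decreasing.
- If $t=u$, then $Q(t)=\phi''(0)>0$.
- If $t>u$, then $Q(t)=\phi'(t-u)[\ell(t-u)+\ell(u)]$. The bracket is positive on $\mathbb H^n$. On $\mathbb S^n$ it is at least $\cot(t-u)+\cot u=\sin t/(\sin u\sin(t-u))>0$.

Thus $F_0''(u)>0$ at every critical point in $(0,\infty)$, or in $(0,\pi)$ on the sphere. There is consequently at most one such point, and $A>0$ there. A global minimizer exists, so it is this point.

**Step 3: the bias on $\mathbb H^n$.** By Lemma 5.1, the function $b(s)=\phi'(s)-s$ is odd, nondecreasing, and concave on $[0,\infty)$. Put $\sigma=d(o,Z)$. In the notation of (5), we have $\phi'(s)\le\mathbb E\,d_s$ and $\mathbb E[\cosh d_s\mid\sigma]=\cosh s\cosh\sigma$. Jensen's inequality gives

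$$
\phi'(s)\le\log(2\cosh s)+\mathbb E\log\cosh\sigma .
$$

Letting $s\to\infty$ shows that $|b|\le\bar b:=\frac12\mathbb E\sigma^2$. By concavity, also $|b(s)-sb'(s)|\le\bar b$.

At the minimizer, $\delta=u-\tau$ satisfies $\delta=-\int g\,d\nu$ with $g(t)=b(u-t)$. Writing $s=u-t$,

$$
g(t)+(\tau-t)g'(t)=b(s)-sb'(s)+\delta\,b'(s).
$$

If $\delta\ge0$, this is at least $-\bar b$, and Lemma 3.2 gives $\delta\le\bar b$. If $\delta<0$, apply the same argument to $-g$. ∎

### 5.3 The Toda flow as a descent direction

After a congruence, we may take $\gamma(t)=e^{tH}$ with $H=\operatorname{diag}(\eta)$. Then (2) reads

$$
F(P)=\int\Phi(W_t)\,d\nu,\qquad W_t=e^{-tH/2}Pe^{-tH/2}.
$$

Define the skew-symmetric matrix $K(P)_{ij}=\operatorname{sgn}(\eta_i-\eta_j)P_{ij}$. It vanishes exactly when $P$ commutes with $H$. The equation

$$
\dot P=K(P)P-PK(P)
$$

is a block form of the Toda flow, the continuous analogue of the QR algorithm [2, 17]. Lagarias [9] proved that the eigenvalues of leading principal submatrices are monotone under the Toda flow. We need a related monotonicity for distances.

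**Lemma 5.2.** *Let $Z$ be any isotropic noise with finite second moment. Fix $t\ne0$, and put $a_i=e^{t\eta_i}$ and $W=W_t$. Along the Toda flow,*

$$
-\operatorname{sgn}(t)\,D\Phi(W)[\dot W]\ \ge\ \frac1{\|W\|}\sum_{i,j}|a_i-a_j|\,W_{ij}^2 .
$$

*Proof.* From now on, write $\phi(u)=\Phi(e^u)$ for $u\in\mathbb R^n$. Diagonalize $W=Oe^uO^\top$, and set $\Gamma=O\operatorname{diag}(\nabla\phi(u))O^\top$. Orthogonal invariance gives $D\Phi(W)[\dot W]=\operatorname{tr}(\Gamma W^{-1}\dot W)$.

We have $\dot W=\tilde KW+W\tilde K^\top$, where $\tilde K=e^{-tH/2}Ke^{tH/2}$. Since $\Gamma$ commutes with $W$,

$$
D\Phi(W)[\dot W]=2\operatorname{tr}(\Gamma\tilde K)=\sum_{i,j}\Gamma_{ij}K_{ij}\frac{a_j-a_i}{\sqrt{a_ia_j}}=-\operatorname{sgn}(t)\sum_{i,j}|a_i-a_j|\,\Gamma_{ij}W_{ij}.
$$

The function $\phi(u)-\frac12|u|^2$ is symmetric, and it is convex by Lemma 2.1. Hence $\partial_k\phi-\partial_l\phi\ge u_k-u_l$ whenever $u_k\ge u_l$. It follows that

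$$
(e^{u_k}-e^{u_l})(\partial_k\phi-\partial_l\phi)\ge(e^{u_k}-e^{u_l})^2/\|W\| .
$$

Computing in the eigenbasis of $W$, we obtain, for every symmetric matrix $\Pi$,

$$
\big\langle[\Pi,W],[\Pi,\Gamma]\big\rangle_F\ \ge\ \|[\Pi,W]\|_F^2/\|W\| .
$$

Apply this to $\Pi=\operatorname{diag}(\mathbf 1_{a_i>\lambda})$ and integrate over $\lambda>0$. Since $\int_0^\infty(\Pi_{ii}-\Pi_{jj})^2d\lambda=|a_i-a_j|$, the claim follows. ∎

Under (3), integrating Lemma 5.2 gives $-DF(P)[\dot P]\ge c\|K(P)\|_F^2$ on compact sets. On such sets, also $\|\dot P\|_F\le C\|K(P)\|_F$. Therefore, for some $c'>0$ depending on the compact set,

$$
\|\operatorname{grad}F(P)\|\ge c'\,\|K(P)\|_F. \tag{9}
$$

In particular, every stationary point commutes with $H$, whatever the noise level.

### 5.4 Proof of Theorem 4.1(b)

It remains to study the restriction to diagonal matrices, $F_0(u)=F(e^u)=\int\phi(u-t\eta)\,d\nu$.

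**Lemma 5.3.** *Let $\nu$ be single-crossing and $\varepsilon\le2/3$. All critical points of $F_0$ lie in the cube $\|u-\tau\eta\|_\infty\le\varepsilon^2$. On this cube, $\nabla^2F_0\succeq\frac14I$.*

*Proof.* **Step 1: an integral formula.** Put $V=Z^{-1}$. For diagonal $0\preceq S\preceq I$, define the symmetric matrix

$$
N(S)=(V-I)\big(I+S(V-I)\big)^{-1}.
$$

The inverse exists because $I-S+S^{1/2}VS^{1/2}\succ0$. Since $dN=-N\,dS\,N$, the map $N$ is decreasing, and so $I-Z\preceq N\preceq Z^{-1}-I$. Using $\mathbb E\log Z=0$ and $e^l-1-l\le\frac12(e^{|l|}-1)^2$, we get

$$
\|N\|\le\epsilon(Z),\qquad |\mathbb EN_{ii}|\le\varepsilon^2/2 . \tag{10}
$$

Let $\rho(s)=e^s/(1+e^s)^2$. For $\theta\in\mathbb R$, set $v=u-\theta\mathbf 1$, $\rho_i=\rho(v_i)$ and $S=e^v(I+e^v)^{-1}$. We have $\partial_i\phi(u)=\mathbb E[\log(e^{u/2}Ve^{u/2})]_{ii}$, and

$$
\log(e^{u/2}Ve^{u/2})-\log e^u=\int_{\mathbb R}\big[(I+e^v)^{-1}-(I+e^{v/2}Ve^{v/2})^{-1}\big]\,d\theta .
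$$

By the Woodbury identity, the $i$th diagonal entry of the integrand is $\rho_iN_{ii}$. Thus $b(u)=\nabla\phi(u)-u$ satisfies

$$
b_i(u)=\mathbb E\!\int\rho_iN_{ii}\,d\theta,\qquad -\partial_jb_i(u)=c_{ij}(u):=\mathbb E\!\int\rho_i\rho_jN_{ij}^2\,d\theta\quad(j\ne i).
$$

These functions are bounded. Since $b$ is constant in the direction $\mathbf 1$, we also have $\partial_ib_i=\sum_{j\ne i}c_{ij}$. Here and below, differentiation under the integrals is justified by (10) and the exponential decay of $\rho$.

**Step 2: removing the dependence on $\nu$ and $\eta$.** Both $b_i$ and $c_{ij}$ have the form $\bar\chi(u)=\mathbb E\int\chi(u-\theta\mathbf 1)\,d\theta$. Integration by parts gives $\int\theta\,D\chi(v)[\mathbf 1]\,d\theta=\int\chi(v)\,d\theta$. Hence, for any $u',\delta\in\mathbb R^n$,

$$
\bar\chi(u')-D\bar\chi(u')[u'-\delta]=-\mathbb E\!\int D\chi(v)[\zeta]\,d\theta,\qquad v=u'-\theta\mathbf 1,\quad\zeta=v-\delta . \tag{11}
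$$

Fix $u$, and take $\delta=u-\tau\eta$ and $u'=u-t\eta$. The left side of (11) is then $g(t)+(\tau-t)g'(t)$ for $g(t)=\bar\chi(u-t\eta)$. By Lemma 3.2, any uniform bound on (11) also bounds $\int g\,d\nu$.

Put $r=\|\delta\|_\infty$. We have $|\rho'|\le\rho\le1/(4+s^2)$, $\int\rho=\int|s\rho'|=1$ and $\int|\rho'|=\frac12$. Therefore

$$
\rho_j\le\tfrac14,\qquad |\rho_j'\zeta_j|\le|\rho_j\zeta_j|\le\tfrac{1+r}4,\qquad \int|\rho_i'\zeta_i|\,d\theta\le1+\tfrac r2 . \tag{12}
$$

**Step 3: locating the critical points.** For $\chi=\rho_iN_{ii}$,

$$
D\chi[\zeta]=\rho_i'\zeta_iN_{ii}-\rho_i\sum_j\rho_j\zeta_jN_{ij}^2 .
$$

At a critical point, $\delta=-\int b(u-t\eta)\,d\nu$. Hence (10)–(12) give

$$
r\le\big(1+\tfrac r2\big)\tfrac{\varepsilon^2}2+\tfrac{1+r}4\,\varepsilon^2,\qquad\text{so}\qquad r\le\frac{3\varepsilon^2}{4-2\varepsilon^2}\le\varepsilon^2 .
$$

**Step 4: the Hessian.** For $\chi=\rho_i\rho_jN_{ij}^2$,

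$$
D\chi[\zeta]=(\rho_i'\zeta_i\rho_j+\rho_i\rho_j'\zeta_j)N_{ij}^2-2\rho_i\rho_jN_{ij}\big(N\operatorname{diag}(\rho_l\zeta_l)N\big)_{ij}.
$$

Fix $i$ and apply Lemma 3.2 with the $\ell^1$ norm in $j$. Use $\sum_jN_{ij}^2\le\|N\|^2$ for the first term and Cauchy–Schwarz for the second. For $r\le\varepsilon^2\le4/9$, this gives

$$
\sum_{j\ne i}\Big|\int c_{ij}(u-t\eta)\,d\nu\Big|\le(1+r)\Big(\frac{\varepsilon^2}2+\frac{\varepsilon^3}8\Big)\le\frac{91}{243}<\frac38 .
$$

Each row of the symmetric matrix $\nabla^2F_0-I$ thus has absolute sum less than $3/4$. ∎

By Lemma 5.3 and coercivity, $F_0$ has exactly one critical point $u_*$, and $d_\infty(e^{u_*},\gamma(\tau))\le\varepsilon^2$.

If $\nu\ge0$, then $F$ is strongly convex. Its minimizer is invariant under coordinate sign changes, hence diagonal, and the theorem follows.

Otherwise, assume (3). The function $F$ is invariant under conjugation by the group $\mathcal O_H$ of orthogonal matrices commuting with $H$. By uniqueness, $u_*$ is fixed by every permutation that fixes $\eta$. Hence $P_*=e^{u_*}$ is scalar on each eigenspace of $H$, and $\mathcal O_H$ fixes it. By (9), any stationary point can be diagonalized by an element of $\mathcal O_H$. It therefore equals $P_*$, which must be the global minimizer.

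Finally, let $U$ lie in the kernel of the Hessian at $P_*$. Then $\operatorname{grad}F(P_*+sU)=o(s)$, so (9) gives $K(U)=0$. After conjugation by an element of $\mathcal O_H$, the matrix $U$ is diagonal. Lemma 5.3 then forces $U=0$. ∎

## 6 Sample objectives and linear rates

### 6.1 Proof of Theorem 4.2

**Cases (a) and (b).** Each $mw_i(x)$ is an affine function of $x_i$, whose coefficients converge almost surely and uniformly on $\mathcal X$. By Lemma 2.1, the stationary points of $F_m(\cdot,x)$ therefore eventually lie in one fixed ball. On that ball, the uniform law of large numbers gives $F_m(\cdot,x)\to F(\cdot,x)$ in $C^2$, uniformly in $x\in\mathcal X$.

By Theorem 4.1 and the implicit function theorem, $m_\oplus$ is continuous. Compactness gives $c,\delta>0$ such that, for all $x\in\mathcal X$, we have $\operatorname{Hess}F\succeq c\,\mathrm{Id}$ on $B_\delta(m_\oplus(x))$ and $\|\operatorname{grad}F\|\ge c$ on the rest of the fixed ball. For large $m$, the same bounds hold for $F_m$ with $c/2$ in place of $c$. Thus $F_m$ has at most one stationary point, and that point is nondegenerate. Since $F_m$ has a global minimizer, the claim follows.

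**Case (c).** Here $F_m$ is singular at the antipodes $z_i=-y_i$, and a negative weight can turn $z_i$ into a conical local minimizer. We show that this is unlikely.

Put $\delta_i(y)=d(y,z_i)$ and $r=m^{-9/10}$. The estimates below hold with probability tending to one. Since $X$ is bounded, $\max_i|mw_i-s(x_i,x)|=O_P(m^{-1/2})$. In particular, $|w_i|\le C/m$.

*Step 1: smoothing.* Write $\frac12d^2(\cdot,y_i)=\frac12\pi^2-\pi\delta_i+\frac12\delta_i^2$. In the middle term, replace $\delta_i$ by $r\psi(\delta_i/r)$, where $\psi$ is smooth, constant near $0$, and equal to the identity on $[1,\infty)$. The resulting objective $\tilde F_m$ equals $F_m$ outside the balls $B_r(z_i)$. Each smoothed squared distance has bounded gradient and Hessian at most $C/\max(r,\delta_i)$.

The law of $Y$ has bounded density. By Chernoff's bound on an $r$-net, every ball of radius $\delta\ge r$ contains at most $C(m\delta^2+\log m)$ antipodes. Summing over dyadic shells gives

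$$
\sup_y\ \frac1m\sum_{i:\,\delta_i(y)\le\delta}\frac1{\max(r,\delta_i(y))}\le C\Big(\delta+\frac{\log m}{mr}\Big),\qquad r\le\delta\le\pi . \tag{13}
$$

Split each Hessian with a continuous cutoff at a fixed distance $\delta$ from its singularity. The bounded continuous parts obey a uniform law of large numbers. The remainders contribute $O(\delta)+o(1)$ by (13), and $O(\delta)$ in the population. Letting $\delta\to0$, we obtain $\tilde F_m\to F$ in $C^2(\mathbb S^n)$, in probability.

The saddles of $F$ form a compact set. Hence $\tilde F_m$ has one nondegenerate minimizer, and all its other stationary points are strict saddles. It remains to show that neither $F_m$ nor $\tilde F_m$ has a stationary point within distance $r$ of an antipode.

*Step 2: localization.* Let $F_m^{(i)}$ be $F_m$ without its $i$th term. Regard tangent vectors as elements of $\mathbb R^{n+1}$. By (13) with $\delta=\pi$, any two subgradients of $F_m$, $\tilde F_m$ or $F_m^{(i)}$, taken at points at most $r$ apart, differ by at most $Cr$.

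Hoeffding's inequality on an $r$-net now places all these subgradients within $m^{-2/5}$ of $\operatorname{grad}F$. Together with (8), this shows that a stationary point within distance $r$ of $z_i$ forces

$$
d(z_i,\gamma)\le Cm^{-2/5}\qquad\text{and}\qquad\|\operatorname{grad}F_m^{(i)}(z_i)\|\le Cr . \tag{14}
$$

*Step 3: anti-concentration.* The first event in (14) has probability $O(m^{-2/5})$. For the second, condition on $y_i$ and on all pairs $(x_j,T_j)$. Then

$$
\operatorname{grad}F_m^{(i)}(z_i)=-\sum_{j\ne i}w_j\log_{z_i}y_j .
$$

The vectors $\log_{z_i}y_j$ are independent. Their densities are uniformly bounded, because the spherical exponential map does not expand volume. Also, $\sum_{j\ne i}w_j^2\ge(1-w_i)^2/m\ge1/(2m)$.

By Proposition 2.2, the sum has density at most $Cm^{n/2}$. The second event therefore has conditional probability $O((r\sqrt m)^n)=O(m^{-4/5})$. A union bound over $i$ gives total probability $O(m^{-1/5})$. ∎

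### 6.2 Proof of Corollary 4.3

The iterates remain in a compact sublevel set whose only stationary point is the nondegenerate minimizer $\hat m_\oplus$. Taylor expansion near that point, and upper semicontinuity of $\partial F_m$ away from it, give

$$
c\,d^2(y,\hat m_\oplus)\le F_m(y)-\min F_m\le C\operatorname{dist}\big(0,\partial F_m(y)\big)^2
$$

on this set. With $\Delta_k=F_m(y^k)-\min F_m$, condition (4) yields $\Delta_{k+1}\le(Cc_2^2/c_1)(\Delta_k-\Delta_{k+1})$. Hence $\Delta_k$ and $d(y^k,\hat m_\oplus)$ decay geometrically. ∎

## 7 Counterexamples

### 7.1 Two sign changes

On $\mathbb H^n$ without noise, take $\nu=(1+a)\delta_0-\frac a2(\delta_L+\delta_{-L})$. The only stationary point on $\gamma$ is $\gamma(0)$, where the transverse Hessian is $1+a-aL\coth L$. For any $a>0$, this is negative when $L$ is large. The minimizers then lie off $\gamma$, and by symmetry there are at least two. Thus a second sign change can destroy uniqueness with arbitrarily little negative weight.

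### 7.2 Large noise in higher rank

**Proposition 7.1.** *For every sufficiently large $n$, there is a model on $\mathbb P_n$ with bounded noise, satisfying Assumptions 1 and 2, for which some $F(\cdot,x)$ has at least three stationary points.*

*Proof.* Let $\xi$ be a uniform unit vector, and put

$$
Z^{-1}=n^{-1/n}\big(I+(n-1)\xi\xi^\top\big),\qquad H=e_1e_1^\top-I/n,\qquad \phi_n(s)=\Phi(e^{sH}).
$$

Write $R=\log n$ and $s=R+w$. Up to the factor $e^{-(s+R)/n}$, the eigenvalues of $e^{sH}Z^{-1}$ are $n\lambda_1,n\lambda_2,1,\dots,1$, where

$$
\lambda_1\lambda_2=e^w,\qquad\lambda_1+\lambda_2=1+e^w+(e^w-1/n)(n-1)\xi_1^2 .
$$

The variable $n\xi_1^2$ has mean one and converges in law to $g^2$, with $g$ standard normal. Therefore

$$
\phi_n(R+w)-R^2-Rw\ \longrightarrow\ \tfrac12w^2+\chi(w),\qquad\chi(w)=\mathbb E[\log\lambda\,(\log\lambda-w)],
$$

where $\lambda$ is the larger root of $\lambda^2-(1+e^w+e^wg^2)\lambda+e^w$. We have $\chi(w)\to0$ as $w\to-\infty$, and $\chi(w)/w\to\mathbb E\log(1+g^2)>0$ as $w\to\infty$.

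Suppose $\phi_n'$ were log-concave on $(0,\infty)$ for infinitely many $n$. The functions $\phi_n$ are convex, so the limit above may be differentiated almost everywhere. This gives $R\log(\phi_n'(R+w)/R)\to w+\chi'(w)$, and so $\chi'$ would be concave. Since $\chi$ grows at most linearly, $\chi'$ would be constant. This contradicts the two asymptotic slopes.

For large $n$, there are thus $0<s_1<s_2$ with $(\phi_n''/\phi_n')(s_1)<(\phi_n''/\phi_n')(s_2)$. The measure

$$
\delta_{-s_1}/\phi_n'(s_1)-\delta_{-s_2}/\phi_n'(s_2)
$$

has positive mass. Normalize it to obtain $\nu$. It arises from $X=T$ uniform on $\{-s_1,-s_2\}$, with $x$ equal to the mean of $\nu$.

The coercive function $u\mapsto F(e^{uH})$ has zero derivative and negative second derivative at $0$. It therefore has at least three critical points. At $e^{uH}$, the gradient of $F$, translated to $I$, is traceless and invariant under $O(1)\times O(n-1)$. It is thus a multiple of $H$, so all three points are stationary for $F$. ∎

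## 8 Conclusions

Under the geodesic model, the order of the regression weights rules out spurious local minimizers, however large their negative part is. This verifies the uniqueness assumption of Fréchet regression in three curved geometries. On hyperbolic space and positive definite matrices, it also shows that for large samples FRIDA computes the regression estimator itself, at a linear rate.

The proofs require isotropic noise whose law does not vary with the predictor, and the sample size in Theorem 4.2 is not explicit. Natural next questions are nonasymptotic sample bounds, Wishart noise with few degrees of freedom, and compact symmetric spaces of higher rank.

## References

1. S. G. Bobkov and G. P. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.* 199, 2014.
2. P. Deift, T. Nanda and C. Tomei. Ordinary differential equations and the symmetric eigenvalue problem. *SIAM J. Numer. Anal.* 20, 1983.
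3. R. Dyer, G. Vegter and M. Wintraecken. Barycentric coordinate neighbourhoods in Riemannian manifolds. arXiv:1606.01585.
4. P. Eberlein. *Geometry of Nonpositively Curved Manifolds.* University of Chicago Press, 1996.
5. J. Fan and H.-G. Müller. Conditional Wasserstein barycenters and interpolation/extrapolation of distributions. arXiv:2107.09218.
6. P. T. Fletcher. Geodesic regression and the theory of least squares on Riemannian manifolds. *Int. J. Comput. Vis.* 105, 2013.
7. M. Jacobs and B. Zhou. The signed Wasserstein barycenter problem. arXiv:2602.05976.
8. S. Karlin. *Total Positivity.* Stanford University Press, 1968.
9. J. C. Lagarias. Monotonicity properties of the Toda flow, the QR-flow, and subspace iteration. *SIAM J. Matrix Anal. Appl.* 12, 1991.
10. K.-C. Li and N. Duan. Regression analysis under link violation. *Ann. Statist.* 17, 1989.
11. A. McCormack and P. Hoff. Equivariant estimation of Fréchet means. *Biometrika* 110, 2023.
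12. D. T. Nguyen and C. A. Uribe. Fréchet regression on the Bures–Wasserstein manifold. arXiv:2604.03566.
13. A. Petersen and H.-G. Müller. Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47, 2019.
14. R. Price. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inform. Theory* 4, 1958.
15. O. Sander. Geodesic finite elements of higher order. *IMA J. Numer. Anal.* 36, 2016.
16. W. Song, P. Dubey, H.-G. Müller and A. Petersen. Inference for Fréchet regression. arXiv:2605.19519.
17. W. W. Symes. The QR algorithm and scattering for the finite nonperiodic Toda lattice. *Physica D* 4, 1982.
18. Y. Zhou and C. A. Uribe. Proximal DCA for Fréchet regression on Riemannian manifolds with bounded curvature. arXiv:2605.23097.
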